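\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\newcommand{\BS}{\ensuremath{(\mathrm{BS})}}
\newcommand{\BSs}{\ensuremath{(\mathrm{BS}_0)}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{When separate continuity is enough\\ in coupled constraint Nash games}
\author{Claude}
\date{Autonomous unpublished manuscript}

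\begin{document}
\maketitle

\begin{abstract}
We determine the separable locally convex spaces in which every game with a compact convex shared constraint and quasiconvex, separately continuous losses has an equilibrium. They are exactly the spaces on which weak$^*$ null sequences of linear functionals converge uniformly on compact convex sets. The existence part needs no semistrict quasiconvexity and no constraint qualification, and it covers all Banach and Fr\'echet spaces. In dual Banach spaces with their weak$^*$ topologies, existence holds if and only if the preduals have the Schur property. For mixed strategies on compact metric action sets, separate continuity is enough if and only if at most one of these sets is infinite.

\bigskip

\noindent{\bf Keywords: } Generalized Nash Equilibrium; Quasiconvexity; Separate Continuity; Schur Property

\bigskip

\noindent{{\bf MSC (2020)}: 91A10, 49J53, 46A55, 46B20}
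\end{abstract}

\section{Introduction}
Consider a game with a finite set $N$ of players, in which player $\nu$ controls a variable $x^\nu$ in a real Hausdorff locally convex space $Z_\nu$. A profile $x\in\prod_{\nu\in N}Z_\nu$ is also written $(x^\nu,x^{-\nu})$, where $x^{-\nu}$ collects the variables of the rivals of $\nu$. At this profile, player $\nu$ incurs a \emph{loss} $\theta_\nu(x)\in\R$. Given strategy sets $K_\nu\subset Z_\nu$, a \emph{Nash equilibrium} is a point $\hat x\in\prod_\nu K_\nu$ such that each $\hat x^\nu$ minimizes $\theta_\nu(\cdot,\hat x^{-\nu})$ on $K_\nu$. The theorem of Debreu, Fan and Glicksberg~\cite{Debreu,Fan52,Glicksberg} provides such a point if
\begin{itemize}
	\item the strategy sets are non-empty, compact and convex,
	\item each loss is jointly continuous, and quasiconvex in its player's variable.
\end{itemize}
For two-player zero-sum games, Sion's theorem~\cite{Sion} shows that continuity in each variable separately is enough. For other games this can fail. Indeed, there are two-player Bayesian games without equilibria~\cite{Hellman,ST}, and their expected payoffs are biaffine and separately weak$^*$ continuous in the behaviour strategies. General existence results for discontinuous games, such as Reny's~\cite{Reny}, use conditions in which all the variables move at once.

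Rosen~\cite{Rosen} allowed the feasible profiles to form any non-empty compact convex set $\X\subset\prod_\nu Z_\nu$. In the resulting \emph{jointly convex Generalized Nash Equilibrium Problem} (GNEP), player $\nu$ faces the problem
\begin{equation}\label{GNEP}
	\min\big\{\theta_\nu(z,x^{-\nu})\::\:(z,x^{-\nu})\in\X\big\}.
\end{equation}
A point $x\in\X$ is a \emph{generalized Nash equilibrium} if $x^\nu$ solves~\eqref{GNEP} for every $\nu$. The feasible set in~\eqref{GNEP} need not be lower semicontinuous in $x^{-\nu}$, so the results of Arrow and Debreu~\cite{AD} and of Banks and Duggan~\cite{BD} do not apply. In Euclidean spaces, existence was obtained by Rosen for continuous convex losses, and by Aussel and Dutta~\cite{Aussel-Dutta} for continuous semistrictly quasiconvex ones. Bueno, Calder\'on and Cotrina~\cite{BCC} removed semistrictness, and Calder\'on and Cotrina~\cite{CC} then treated jointly pseudocontinuous losses.

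The statement of~\cite[Theorem~3.5]{BCC} has a second notable feature. Each loss is only required to be pseudocontinuous in $x^\nu$ for fixed $x^{-\nu}$, and continuous in $x^{-\nu}$ for fixed $x^\nu$. It thus asserts that, in Euclidean spaces, separate continuity is enough well beyond the zero-sum case. The lemma used there to exploit separate continuity is incorrect, see Example~\ref{E1}. This leaves two questions: whether the assertion is true, and what distinguishes the spaces in which it holds from those in which it fails.

This paper answers both. Our main result, Theorem~\ref{main}, shows that the assertion holds in all locally convex spaces that satisfy a weak form of the Banach--Steinhaus theorem. For separable spaces the condition reads as follows, and it is also necessary:
\begin{quote}
	every sequence of continuous linear functionals that tends to zero pointwise does so uniformly on compact convex sets.
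\end{quote}
For dual Banach spaces with weak$^*$ topologies, separable or not, the necessary and sufficient condition is the Schur property of the preduals. So equilibria always exist in $\ell^\infty$, but not in $\ell^2$ or in $L^\infty[0,1]$.

In Section~\ref{prelim} we introduce the condition and prove that it makes strict preferences stable under simultaneous changes of all the variables. In Section~\ref{main-section} we reduce the game to a Ky Fan inequality, construct games without equilibria, and prove the main result. Section~\ref{classical} gives the corresponding characterizations for classical Nash games whose losses are defined on the strategy sets only, first in pure and then in mixed strategies.

\section{Notation, Definitions and Auxiliary Results}\label{prelim}
All topological spaces are Hausdorff and all vector spaces are real. The dual of a locally convex space $Z$ is denoted by $Z^*$, and its \emph{weak$^*$ topology} is that of pointwise convergence on $Z$. We say that $Z$ has
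\begin{itemize}
	\item \emph{property} \BS{} if the map $(\ell,z)\mapsto\ell(z)$ is continuous on $M\times K$, for every weak$^*$ compact set $M\subset Z^*$ and every compact convex set $K\subset Z$;
	\item \emph{property} \BSs{} if every weak$^*$ null sequence in $Z^*$ tends to zero uniformly on every compact convex subset of $Z$.
\end{itemize}
A Banach space $E$ has the \emph{Schur property} if its weakly null sequences are norm null. The space $\ell^1$ has this property, whereas $c_0$, $C[0,1]$, $L^1[0,1]$ and infinite-dimensional reflexive spaces do not.

The \emph{bounded weak$^*$ topology} of $E^*$ is the finest topology that agrees with the weak$^*$ topology on bounded sets. By the Banach--Dieudonn\'e theorem it is locally convex, and its continuous linear functionals are the elements of $E$. This result, and the theorems of Krein and of Eberlein and \v Smulian used below, can be found in~\cite[Chapter~V]{DS}.

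\begin{lemma}\label{L0}
	Let $Z$ be a locally convex space and $E$ a Banach space.
	\begin{enumerate}
		\item Property \BS{} implies \BSs. The converse holds if the weak$^*$ compact subsets of $Z^*$ are sequentially compact, and in particular if $Z$ is separable.
		\item Every barrelled space, hence every Banach or Fr\'echet space, has \BS. So does $E^*$ with the Mackey topology $\tau(E^*,E)$.
		\item If $Z=E^*$ carries the weak$^*$ or the bounded weak$^*$ topology, then each of \BS{} and \BSs{} is equivalent to the Schur property of $E$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	As $K$ is compact, the pairing is continuous on $M\times K$ exactly when the restriction map $M\to C(K)$ is continuous for the supremum norm.
	\begin{enumerate}
		\item A weak$^*$ null sequence together with $0$ is a weak$^*$ compact set, which gives the first claim. If \BSs{} holds and $M$ is sequentially compact, then the image of $M$ in $C(K)$ is norm compact. The norm and pointwise topologies coincide on this image, so the restriction map is continuous. When $Z$ is separable, weak$^*$ compact sets are metrizable.
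		\item In both cases $M$ is equicontinuous. This follows from the Banach--Steinhaus theorem in the first case. In the second, the closed absolutely convex hull of $M\subset E$ is weakly compact by Krein's theorem.
		\item Here $Z^*$ is $E$ with its weak topology, so item 1 applies by the Eberlein--\v Smulian theorem. The compact subsets of $Z$ are norm bounded and the closed unit ball is compact. Hence \BSs{} is the Schur property.\qedhere
	\end{enumerate}
\end{proof}

A real function $h$ on a convex set is \emph{quasiconvex} if $h((1-t)a+tb)\le\max\{h(a),h(b)\}$ for all $a,b$ and all $t\in[0,1]$. It is \emph{pseudocontinuous}~\cite{MS} if the sets $\{h<h(b)\}$ and $\{h>h(b)\}$ are open for every $b$. Continuous functions are pseudocontinuous. Given a topological space $Y$, we call $f:Z\times Y\to\R$ \emph{admissible} if
\begin{itemize}
	\item $f(\cdot,y)$ is quasiconvex and pseudocontinuous, for each $y\in Y$;
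	\item $f(z,\cdot)$ is continuous, for each $z\in Z$.
\end{itemize}

Property \BS{} enters the existence proof only through the next lemma. The point is that the polars of a family of sublevel sets fill a weak$^*$ compact set.

\begin{lemma}\label{L1}
	Suppose that $Z$ has \BS, $Y$ is compact and $f:Z\times Y\to\R$ is admissible. Then, for every $b\in Z$ and every compact convex $K\subset Z$, the set
	\[
	\{(z,y)\in K\times Y\::\:f(z,y)<f(b,y)\}
	\]
	is open in $K\times Y$.
\end{lemma}
\begin{proof}
	Let $(z_0,y_0)$ belong to this set. Choose a compact neighbourhood $Y_0$ of $y_0$ on which $f(z_0,\cdot)<f(b,\cdot)$. For $y\in Y_0$, the set
	\[
	C_y=\{v\in Z\::\:f(z_0+v,y)<f(b,y)\}
	\]
	is an open convex neighbourhood of $0$. Moreover, $\{y\in Y_0:v\in C_y\}$ is open in $Y_0$ for each $v\in Z$. Give $\R^Z$ the product topology and define
	\[
	G=\{(y,\ell)\in Y_0\times\R^Z\::\:\ell\text{ is linear and }\ell\le1\text{ on }C_y\}.
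	\]
	This set is closed: linearity is a closed condition, and for each $v$ the pairs $(y,\ell)$ with $v\in C_y$ and $\ell(v)>1$ form an open set.

	Fix $v\in Z$. The open sets $\{y\in Y_0: v/k\in C_y,\ -v/k\in C_y\}$ increase with $k\in\N$ and cover $Y_0$, so one of them equals $Y_0$. For that $k$ we have $|\ell(v)|\le k$ for all $(y,\ell)\in G$. By Tychonoff's theorem $G$ is compact, and so is its projection $M$ onto $\R^Z$. Each $\ell\in M$ is bounded above on a neighbourhood of $0$, hence continuous. Thus $M$ is a weak$^*$ compact subset of $Z^*$.

	By \BS{} and the compactness of $M$, there is a neighbourhood $V$ of $z_0$ in $K$ such that
	\begin{equation}\label{tube}
		\ell(z-z_0)<1,\quad\forall\,\ell\in M,\ \forall\,z\in V.
	\end{equation}
	Suppose that $z-z_0\notin C_y$ for some $(z,y)\in V\times Y_0$. The Hahn--Banach theorem gives $\ell\in Z^*$ with $\ell(z-z_0)=1$ and $\ell<1$ on $C_y$. Then $\ell\in M$, contrary to~\eqref{tube}. Hence $f(z,y)<f(b,y)$ on $V\times Y_0$.
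\end{proof}

A reflection now allows the reference point to move as well.

\begin{proposition}\label{open}
	Under the assumptions of Lemma~\ref{L1}, the set
	\[
	\{(z,x,y)\in K\times K\times Y\::\:f(z,y)<f(x,y)\}
	\]
	is open in $K\times K\times Y$, for every compact convex $K\subset Z$.
\end{proposition}
\begin{proof}
	Let $(z_0,x_0,y_0)$ belong to this set. By pseudocontinuity there is $t\in\,]0,1[$ such that $b=(1-t)z_0+tx_0$ satisfies $f(z_0,y_0)<f(b,y_0)$. Put
	\[
	u(x)=z_0+\frac{t}{1-t}\,(x_0-x),
	\]
	so that $u(x_0)=z_0$ and $b=(1-t)u(x)+tx$ for all $x$. Apply Lemma~\ref{L1} to the compact convex sets $K$ and $u(K)$. For all $(z,x,y)\in K\times K\times Y$ near $(z_0,x_0,y_0)$ we obtain
	\[
	f(z,y)<f(b,y)\quad\text{and}\quad f(u(x),y)<f(b,y).
	\]
	Quasiconvexity gives $f(b,y)\le\max\{f(u(x),y),f(x,y)\}$, so the second inequality forces $f(b,y)\le f(x,y)$. The first one then yields $f(z,y)<f(x,y)$.
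\end{proof}

\begin{remark}
	When $Z=\R^n$ and $f(\cdot,y)$ is convex, $f$ is even jointly continuous~\cite[Theorem~10.7]{Rockafellar}. Other passages from separate to joint continuity under convexity assumptions in Euclidean spaces appear in~\cite{UK,GKU}. The idea that convergence of convex functions on a Banach space is governed by convergence of linear functionals is developed by Borwein and Vanderwerff~\cite{BV}.

	An admissible function, however, need not be jointly continuous, nor jointly pseudocontinuous. An instance on $\R\times\R$ is given by $f(x,0)=0$ and $f(x,y)=\min\{0,|x/y-2|-1\}$ for $y\neq0$, since $f(2y,y)=-1$ for all $y\neq 0$.
\end{remark}

Quasiconvexity is essential in Proposition~\ref{open}, even on the real line.

\begin{example}\label{E1}
	Let $f(0,0)=0$ and $f(x,y)=x-4xy/(x^2+y^2)$ elsewhere on $\R^2$. This function is separately continuous. Set $L(x,y)=\{z:f(z,y)<f(x,y)\}$, so that $L(0,0)=\,]-\infty,0[$. If $0<t<1$ and $-1<z<0$, then
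	\[
	f(z,t)\ge z>-1>t-2=f(t,t).
	\]
	Thus $L(t,t)$ misses $]-1,0[$, and $L$ is not lower semicontinuous at the origin. This disproves Lemma~2.2 in the arXiv version of~\cite{BCC}, which does not assume quasiconvexity. Its proof chooses the two coordinates of an approximating sequence independently of each other.
\end{example}

\section{Jointly Convex GNEPs and Ky Fan Inequalities}\label{main-section}
In this section $\X\subset\prod_\nu Z_\nu$ is non-empty, compact and convex. We first work with abstract preferences. A set-valued map $P_\nu:\X\tos Z_\nu$ is called \emph{regular} if
\begin{itemize}
	\item $P_\nu(x)$ is open and convex, possibly empty, and $x^\nu\notin P_\nu(x)$, for each $x\in\X$;
	\item $\{(x,z)\in\X\times K:z\in P_\nu(x)\}$ is open in $\X\times K$, for each compact convex $K\subset Z_\nu$.
\end{itemize}

As in Nikaido and Isoda~\cite{NI}, we want to add up the gains of all the players. Sums of quasiconvex functions need not be quasiconvex, so we use convex substitutes. Given regular maps $(P_\nu)_{\nu\in N}$, a \emph{test family} $\varphi=(\varphi_\nu,U_\nu)_{\nu\in N}$ consists of upper semicontinuous functions $\varphi_\nu:\X\times\X\to\R$ and open sets $U_\nu\subset\X$ such that, for all $x,w\in\X$,
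\begin{itemize}
	\item[(T1)] $\varphi_\nu(x,\cdot)$ is convex;
	\item[(T2)] $\varphi_\nu(x,w)=0$ if $w^\nu=x^\nu$ or $x\notin U_\nu$;
	\item[(T3)] $\varphi_\nu(x,w)<0$ if $x\in U_\nu$ and $w^\nu\in P_\nu(x)$.
\end{itemize}
Player $\nu$ is \emph{active} at $x$ when $x\in U_\nu$. Zero functions with empty sets form a test family. If $\varphi$ and $\psi$ are test families and $\varepsilon>0$, then so is $\varphi+\varepsilon\psi$, where a player is declared active whenever it is active for $\varphi$ or for $\psi$.

\begin{lemma}\label{L2}
	Let the maps $P_\nu$ be regular. If $\bar x\in\X$ and $P_\nu(\bar x)\neq\emptyset$, then some test family makes player $\nu$ active at $\bar x$.
\end{lemma}
\begin{proof}
	Fix $z\in P_\nu(\bar x)$. The set $O=\{x\in\X:z\in P_\nu(x)\}$ is an open neighbourhood of $\bar x$. For $x\in O$ and $v\in Z_\nu$, put
	\[
	\Gamma_x=\bigcup_{\tau>0}\tau\,(P_\nu(x)-x^\nu),\qquad
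	\gamma_x(v)=\inf\{s\in\R\::\:v+s(z-x^\nu)\in\Gamma_x\}.
	\]
	The set $\Gamma_x$ is open and stable under sums and positive multiples. It contains $e=z-x^\nu$ but not $0$, so $se\in\Gamma_x$ exactly when $s>0$. By openness, both $v+se$ and $-v+se$ lie in $\Gamma_x$ for large $s$. Also, $v+se\in\Gamma_x$ and $-v+s'e\in\Gamma_x$ imply $s+s'>0$. Hence $\gamma_x$ is finite. It is sublinear, it vanishes at $0$, and it is negative on the open set $\Gamma_x$.

	We claim that $\sigma(x,w)=\gamma_x(w^\nu-x^\nu)$ is upper semicontinuous on $O\times\X$. Suppose that $\sigma(x_0,w_0)<r$. Then there are $s<r$ and $t>0$ for which the continuous affine map
	\[
	p(x,w)=x^\nu+t\big(w^\nu-x^\nu+s(z-x^\nu)\big)
	\]
	satisfies $p(x_0,w_0)\in P_\nu(x_0)$. Regularity, applied to $K=p(\X\times\X)$, gives $p(x,w)\in P_\nu(x)$ for all $(x,w)$ near $(x_0,w_0)$. At those points $\sigma(x,w)\le s<r$, which proves the claim.

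	Take a continuous $\lambda:\X\to[0,1]$ with $\lambda(\bar x)=1$ and with closed support contained in $O$. Set $U_\nu=\{\lambda>0\}$, and let $\varphi_\nu(x,w)=\lambda(x)\sigma(x,w)$ if $x\in O$ and $\varphi_\nu(x,w)=0$ otherwise. This function is upper semicontinuous and satisfies (T1)--(T3). Zero functions and empty sets for the other players complete the family.
\end{proof}

The function $\gamma_x$ is the usual scalarization functional of vector optimization~\cite{GRTZ}. Cutting off and adding local objects of this kind is close to the construction of Castellani and Giuli~\cite{CG} for normal cones in Banach spaces.

A finite sum of the families in Lemma~\ref{L2} will in general not make player $\nu$ active at every point where $P_\nu$ is non-empty. We only need this at one solution of the associated inequality, and an extremal choice achieves it.

\begin{proposition}\label{P1}
	If all the maps $P_\nu$ are regular, then there is $\hat x\in\X$ such that $(z,\hat x^{-\nu})\notin\X$ for every $\nu\in N$ and every $z\in P_\nu(\hat x)$.
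\end{proposition}
\begin{proof}
	Ky Fan's inequality~\cite{Fan72} states that if $\Phi:\X\times\X\to\R$ is upper semicontinuous in its first argument, convex in the second and zero on the diagonal, then $\Phi(x,\cdot)\ge0$ for some $x\in\X$. Hence, for every test family $\varphi$, the compact set
	\[
	S(\varphi)=\Big\{x\in\X\::\:\sum_{\nu\in N}\varphi_\nu(x,w)\ge0,\ \forall\,w\in\X\Big\}
	\]
	is non-empty. Let $n_\varphi(x)$ be the number of players active at $x$, and note that the sets $\{n_\varphi\ge k\}$ are open. Define
	\[
	m(\varphi)=\min_{x\in S(\varphi)}n_\varphi(x)\in\{0,1,\dots,|N|\},
	\]
	and fix a test family $\varphi$ for which $m=m(\varphi)$ is as large as possible.

	We claim that there is $\hat x\in S(\varphi)$ at which every player $\nu$ with $P_\nu(\hat x)\neq\emptyset$ is active. Suppose not. For each $x\in S(\varphi)$, Lemma~\ref{L2} then gives a test family $\psi^x$ with $n_{\varphi+\psi^x}(x)\ge m+1$. This inequality persists near $x$. By compactness, there is a finite sum $\psi$ of these families such that
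	\[
	S(\varphi)\subset W:=\{x\in\X\::\:n_{\varphi+\psi}(x)\ge m+1\}.
	\]
	The function $g(x)=\inf_{w\in\X}\sum_\nu\varphi_\nu(x,w)$ is upper semicontinuous, and it is negative on the compact set $\X\setminus W$. So $g\le-\delta$ on that set, for some $\delta>0$. The function $\sum_\nu\psi_\nu$ is upper semicontinuous on $\X\times\X$, so it has an upper bound $B>0$. Take $0<\varepsilon<\delta/B$. Every $x\in S(\varphi+\varepsilon\psi)$ satisfies $g(x)\ge-\varepsilon B>-\delta$, and therefore lies in $W$. Since $n_{\varphi+\varepsilon\psi}=n_{\varphi+\psi}$, we get $m(\varphi+\varepsilon\psi)\ge m+1$. This contradicts the choice of $\varphi$ and proves the claim.

	Finally, suppose that $z\in P_\nu(\hat x)$ and $w=(z,\hat x^{-\nu})\in\X$. Player $\nu$ is active at $\hat x$, so (T2) and (T3) give $\sum_\mu\varphi_\mu(\hat x,w)=\varphi_\nu(\hat x,w)<0$. This is impossible, as $\hat x\in S(\varphi)$.
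\end{proof}

In the opposite direction, a single sequence violating \BSs{} already rules out approximate equilibria, even against a rival who chooses a point in a segment.

\begin{proposition}\label{P2}
	Let $K_1\subset Z_1$ and $K_2\subset Z_2$ be compact and convex, with $K_2$ having more than one point. Suppose that some weak$^*$ null sequence $(\ell_n)$ in $Z_1^*$ does not tend to zero uniformly on $K_1$. Then there are separately continuous losses $\theta_1,\theta_2:Z_1\times Z_2\to\R$, each convex in its player's variable, such that at every point of $K_1\times K_2$ some player can lower its loss by more than $1/8$ within its strategy set.
\end{proposition}
\begin{proof}
	After passing to a subsequence, changing signs and multiplying by a constant, we have points $p_n\in K_1$ with $\ell_n(p_n)\ge8$. Let $p$ be a cluster point of $(p_n)$. The set $K_1$ is not a singleton, so there are $a\in K_1$ and a continuous affine function $h$ on $Z_1$ with $h(p)=0$ and $h(a)=1$. Every neighbourhood of $p$ contains $p_n$ for infinitely many $n$, and $\ell_n\to0$ pointwise. We can therefore extract inductively a further subsequence satisfying
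	\[
	|h(p_n)|\le\tfrac18,\qquad|\ell_n(p)|<1,\qquad|\ell_n(p_{n+1})|\le1,\qquad|\ell_{n+1}(p_n)|\le1 .
	\]
	Define $L_s\in Z_1^*$ by $L_s=0$ for $s\le0$, $L_{1/n}=\ell_n$, and $L_s=\ell_1$ for $s\ge1$, with affine interpolation on each interval $[1/(n+1),1/n]$. Then $s\mapsto L_s(x)$ is continuous for each $x\in Z_1$. For every $s>0$ there is $n$ with $L_s(p_n)\ge3$: take an $\ell_n$ that has weight at least $1/2$ in $L_s$.

	Let $k$ be a continuous affine function on $Z_2$ with $k(K_2)=[-1,1]$, and set
	\[
	\theta_1(x,y)=\max\big\{h(x),\,2-h(x)-L_{k(y)}(x)\big\},\qquad
	\theta_2(x,y)=\big(1-2h(x)\big)\,k(y).
	\]
	These losses have the required continuity and convexity. Let $(x,y)\in K_1\times K_2$, and suppose that player 1 cannot gain more than $1/8$.

	If $k(y)\le0$, then $\theta_1(\cdot,y)=1+|h-1|$. Comparing $x$ with $a$ gives $h(x)\ge7/8$. By moving to a point where $k=1$, player 2 gains $(2h(x)-1)(1-k(y))\ge3/4$.

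	If $k(y)>0$, then $\theta_1(p_n,y)\le1/8$ for some $n$, so $h(x)\le\theta_1(x,y)\le1/4$. By moving to a point where $k=-1$, player 2 gains $(1-2h(x))(1+k(y))\ge1/2$.
\end{proof}

We can now state the main result. The family $(Z_\nu)_{\nu\in N}$ has the \emph{equilibrium property} if a generalized Nash equilibrium exists for every non-empty compact convex set $\X\subset\prod_\nu Z_\nu$ and all losses $\theta_\nu:\prod_\mu Z_\mu\to\R$ such that, for each $\nu\in N$,
\begin{itemize}
	\item $\theta_\nu(\cdot,x^{-\nu})$ is quasiconvex and pseudocontinuous, for every $x^{-\nu}$;
	\item $\theta_\nu(x^\nu,\cdot)$ is continuous, for every $x^\nu$.
\end{itemize}

\begin{theorem}\label{main}
	Let $(Z_\nu)_{\nu\in N}$ be non-zero locally convex spaces, with $2\le|N|<\infty$.
	\begin{enumerate}
		\item If every $Z_\nu$ has \BS, then the family has the equilibrium property.
		\item If some $Z_\nu$ fails \BSs, then the equilibrium property fails. It does so already for a product set $\X$ and for losses that are convex and continuous in their players' variables.
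		\item Assume that each $Z_\nu$ is separable or, more generally, that the weak$^*$ compact subsets of each $Z_\nu^*$ are sequentially compact. Then the family has the equilibrium property if, and only if, every $Z_\nu$ has \BSs.
	\end{enumerate}
\end{theorem}
\begin{proof}
	\begin{enumerate}
		\item For $x\in\X$, put $P_\nu(x)=\{z\in Z_\nu:\theta_\nu(z,x^{-\nu})<\theta_\nu(x)\}$. This set is open and convex, and it does not contain $x^\nu$. Let $K_\nu$ and $Y_\nu$ be the projections of $\X$ onto $Z_\nu$ and onto $\prod_{\mu\neq\nu}Z_\mu$. The function $\theta_\nu$ is admissible on $Z_\nu\times Y_\nu$. Given a compact convex $K\subset Z_\nu$, apply Proposition~\ref{open} to the compact convex set $\conv(K\cup K_\nu)$. It shows that $\{(x,z)\in\X\times K:z\in P_\nu(x)\}$ is open in $\X\times K$. So the maps $P_\nu$ are regular, and the point given by Proposition~\ref{P1} is a generalized Nash equilibrium.
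		\item Apply Proposition~\ref{P2} to that player and to a second one, whose strategy set is a non-degenerate segment. Give the remaining players singleton strategy sets and zero losses.
		\item Combine the first two items with Lemma~\ref{L0}, item 1.\qedhere
	\end{enumerate}
\end{proof}

Lemma~\ref{L0} turns Theorem~\ref{main} into the following concrete statements.

\begin{corollary}\label{cor}
	Every finite family of barrelled spaces, and in particular of Banach or Fr\'echet spaces, has the equilibrium property. If $(E_\nu)_{\nu\in N}$ are non-zero Banach spaces and $2\le|N|<\infty$, then the family $(E_\nu^*)_{\nu\in N}$ has the equilibrium property
	\begin{enumerate}
		\item always, for the Mackey topologies $\tau(E_\nu^*,E_\nu)$;
		\item if and only if every $E_\nu$ has the Schur property, for the weak$^*$ topologies, and likewise for the bounded weak$^*$ topologies.
	\end{enumerate}
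\end{corollary}

\begin{remark}
	For Euclidean spaces, Theorem~\ref{main} gives the statement of~\cite[Theorem~3.5]{BCC}. That statement is therefore true, in spite of Example~\ref{E1}. If the losses are jointly continuous on $\prod_\nu Z_\nu$ and quasiconvex in their players' variables, the maps $P_\nu$ are regular without any use of \BS. In that case Proposition~\ref{P1} yields an equilibrium in arbitrary locally convex spaces.
\end{remark}

The rivals' variables have to be treated as a single block, as the next example shows.

\begin{example}
	Let $g(0,0)=1$ and $g(s,t)=1-2st/(s^2+t^2)$ elsewhere on $\R^2$. On $\X=[0,1]^3$, consider the losses
	\[
	\theta_1(x)=|x^1-g(x^2,x^3)|,\qquad\theta_2(x)=|x^2-x^1|,\qquad\theta_3(x)=|x^3-x^1|.
	\]
	Each is convex in its player's variable and continuous in every single variable. An equilibrium would have the form $(t,t,t)$ with $t=g(t,t)$. There is no such $t$, because $g(0,0)=1$ and $g(t,t)=0$ for $t\neq0$.
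\end{example}

\section{Classical Nash Games in Pure and Mixed Strategies}\label{classical}
So far the losses were defined on the whole space. We now consider product constraints and losses given only on the strategy sets. Lemma~\ref{L1} is then unavailable, since sublevel sets are only relatively open. The Schur property nevertheless remains the exact condition.

Let $E$ be a Banach space. A \emph{body} in $E^*$ is a weak$^*$ compact convex set with non-empty norm interior, and it always carries the weak$^*$ topology. We shall use the following form of Grothendieck's theorem~\cite{Floret}. If $K$ is compact and $A$ lies in a pointwise compact subset of $C(K)$, then every function in the pointwise closure of $A$ is the pointwise limit of a sequence from $A$.

\begin{lemma}\label{L3}
	Let $E$ have the Schur property, let $K\subset E^*$ be a body and let $Y$ be compact. If $f:K\times Y\to\R$ is separately continuous, and quasiconvex in its first argument, then the map $y\mapsto\argmin_Kf(\cdot,y)$ has a closed graph.
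\end{lemma}
\begin{proof}
	Suppose that $(x_0,y_0)$ is in the closure of the graph, but $x_0$ does not minimize $g=f(\cdot,y_0)$. The norm interior of $K$ is dense in $K$, so it contains a point $z$ with $g(z)<g(x_0)$. Fix $\alpha\in\,]g(z),g(x_0)[$. The set $W=\{g\ge\alpha\}$ is a closed neighbourhood of $x_0$ in $K$. Hence $y_0$ is in the closure of the set of those $y$ for which $f(\cdot,y)$ has a minimizer in $W$.

	The functions $f(\cdot,y)$, $y\in Y$, form a pointwise compact subset of $C(K)$. Grothendieck's theorem thus gives functions $g_n=f(\cdot,y_n)$ that converge pointwise to $g$ and have minimizers $p_n\in W$. Fix a free ultrafilter $\mathcal U$ on $\N$, and let $p=\lim_{\mathcal U}p_n\in W$.

	\emph{Step 1: separation.} Write $z_s=(1-s)z+sp$. The function $s\mapsto g(z_s)$ is continuous and quasiconvex on $[0,1]$. For each $c\in\,]g(z),g(p)[$ there are therefore $0<t_c\le t_c'<1$ such that
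	\[
	\{s:g(z_s)<c\}=[0,t_c[\quad\text{and}\quad\{s:g(z_s)\le c\}=[0,t'_c].
	\]
	The uncountably many intervals $[t_c,t_c']$ are pairwise disjoint, so we can fix $c$ with $t_c=t_c'=:t$. Put $q=z_t$ and $C_n=\{g_n\le c\}$. The sets $C_n$ are weak$^*$ compact and convex. For large $n$ they contain $z$, and hence also $p_n$. For each $s>t$ we have $z_s\notin C_n$ when $n$ is large. Discarding finitely many indices, we find $s_n\to t$ with $z_{s_n}\notin C_n$, and then unit vectors $e_n\in E$ with
	\begin{equation}\label{sep}
		\inner{x}{e_n}\le\inner{z_{s_n}}{e_n},\quad\forall\,x\in C_n.
	\end{equation}

	\emph{Step 2: compactness of $(e_n)$.} Let $\ell\in E^{**}$ be any weak$^*$ cluster point of $(e_n)$. Since $z_{s_n}\to q$ in norm, \eqref{sep} gives
	\begin{equation}\label{seplim}
		\ell(x)\le\ell(q),\quad\text{for all }x\in K\text{ with }g(x)<c.
	\end{equation}
	Let $B$ be the closed unit ball of $E^*$, and choose $\rho>0$ with $z+\rho B\subset K$. With $r=(1-t)\rho$, convexity gives $z_s+rB\subset K$ for all $s\in[0,t]$. Given $s<t$, the continuity of $g$ provides a symmetric weak$^*$ neighbourhood $V$ of $0$ such that $g(z_s+rv)<c$ for $v\in B\cap V$. By~\eqref{seplim},
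	\[
	r\,|\ell(v)|\le\ell(q-z_s)\le(t-s)\|p-z\|,\quad\forall\,v\in B\cap V.
	\]
	As $s$ can be taken arbitrarily close to $t$, the restriction of $\ell$ to $B$ is weak$^*$ continuous at $0$. By linearity $\ell$ is weak$^*$ continuous on bounded sets, so $\ell\in E$. The weak$^*$ closure of $\{e_n\}$ in $E^{**}$ thus lies in $E$, that is, $\{e_n\}$ is relatively weakly compact. By the Eberlein--\v Smulian theorem and the Schur property, it is relatively norm compact.

	\emph{Step 3: conclusion.} The norm limit $e=\lim_{\mathcal U}e_n$ exists and $\|e\|=1$. Taking $x=p_n$ in~\eqref{sep} and passing to the limit along $\mathcal U$, we get $\inner pe\le\inner qe$. The set $\{g<c\}$ contains a norm ball centred at $z$, so~\eqref{seplim} with $\ell=e$ gives $\inner ze<\inner qe$. These two inequalities contradict $q=(1-t)z+tp$.
\end{proof}

\begin{theorem}\label{bodies}
	Let $2\le|N|<\infty$ and, for each $\nu\in N$, let $K_\nu$ be a body in the dual of a non-zero Banach space $E_\nu$. The following are equivalent.
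	\begin{enumerate}
		\item A Nash equilibrium exists whenever each loss $\theta_\nu:\prod_\mu K_\mu\to\R$ is quasiconvex and continuous in $x^\nu$, and continuous in $x^{-\nu}$.
		\item Every $E_\nu$ has the Schur property.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Assume item 2. The best reply maps have non-empty convex values, and their graphs are closed by Lemma~\ref{L3}. Their product has a fixed point by the Fan--Glicksberg theorem~\cite{Fan52,Glicksberg}, and this point is an equilibrium.

	Conversely, suppose that some $E_\nu$ contains a weakly null sequence of unit vectors. This sequence does not tend to zero uniformly on $K_\nu$, because $K_\nu$ contains a ball. Apply Proposition~\ref{P2} to player $\nu$ and any second player, and give zero losses to the others. The resulting game has no equilibrium.
\end{proof}

For instance, separate continuity is enough when the strategies are control paths with values in $[0,1]$ in discrete time, that is, points of $[0,1]^\N\subset\ell^\infty$. It is not enough for the corresponding set of controls in $L^\infty[0,1]$.

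We turn to mixed strategies. The next example is played on the smallest infinite compact metric space. Its second player imitates the first, a device familiar from finite games~\cite{MT}.

\begin{example}\label{E3}
	Both players choose from the one-point compactification $\overline\N=\{1,2,\dots,\infty\}$. Let $\varepsilon_j=2^{-j-4}$, and let the losses be $-u_1$ and $-u_2$, where
	\begin{align*}
		u_1(s,t)&=\mathbf 1\{s,t<\infty,\ |s-t|\le1\}+\sum_{1\le j<s}\varepsilon_j\Big(\mathbf 1\{t\in\{j,j+1\}\}-\tfrac34\Big),\\
		u_2(s,t)&=\mathbf 1\{s=t<\infty\}.
	\end{align*}
	Both functions are bounded and separately continuous. Suppose that $(\sigma,\tau)$ is a mixed equilibrium. Put $\tau_0=0$, $m_j=\tau_j+\tau_{j+1}$ and $r_s=\sum_{1\le j<s}\varepsilon_j(m_j-\frac34)$, so that $|r_s|\le\frac1{16}$. Against $\tau$, a finite action $s$ earns player 1 the payoff $\pi_s=\tau_{s-1}+\tau_s+\tau_{s+1}+r_s$, while $\pi_\infty=r_\infty$. In particular,
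	\begin{equation}\label{incr}
		\pi_{s+1}-\pi_s=\tau_{s+2}-\tau_{s-1}+\varepsilon_s\big(m_s-\tfrac34\big).
	\end{equation}

	The action $\infty$ is not a best reply for player 1. Indeed, if $m_j>\frac34$ for some $j$, then $\pi_j>\frac{11}{16}>\pi_\infty$. Otherwise $\pi_\infty<0\le\pi_1$, because $m_j\to0$. Hence $\sigma_\infty=0$, and the best replies of player 2 are the finitely many atoms of $\sigma$ of largest mass. So the support of $\tau$ is a finite subset of $\N$, and each of its points maximizes $\pi$. Let $k$ and $l$ be its smallest and largest points.

	From $\pi_{k+1}\le\pi_k$ and~\eqref{incr} we get $\tau_{k+2}\le\varepsilon_k(\frac34-m_k)$. Thus $m_k\le\frac34$ and $\tau_{k+2}<\frac14$, which forces $l\ge k+3$. From $\pi_l\ge\pi_{l-1}$ and~\eqref{incr} we get $m_{l-1}\ge\frac34$, and therefore $m_k\le\frac14$. But then
	\[
	\pi_k=m_k+r_k\le\tfrac5{16}<\tfrac{11}{16}\le m_{l-1}+r_l=\pi_l,
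	\]
	a contradiction. The game has no mixed equilibrium.
\end{example}

\begin{theorem}\label{mixed}
	Let $(A_\nu)_{\nu\in N}$ be finitely many non-empty compact metric spaces. The following are equivalent.
	\begin{enumerate}
		\item A Nash equilibrium in Borel mixed strategies exists whenever each loss $\theta_\nu:\prod_\mu A_\mu\to\R$ is bounded, continuous in $x^\nu$ and continuous in $x^{-\nu}$.
		\item At most one of the sets $A_\nu$ is infinite.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Such losses are Carath\'eodory functions, hence Borel, so expected losses are well defined. Under item 2 they are jointly continuous, and Glicksberg's theorem~\cite{Glicksberg} applies.

	Suppose now that $A_1$ and $A_2$ are infinite. Choose pairwise disjoint non-empty open sets $G_0,G_1,\dots$ in $A_1$. For $j\ge1$, choose a continuous $h_j:A_1\to[0,1]$ that vanishes outside $G_j$ and attains the value $1$. Assign to $a\in A_1$ the probability measure
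	\[
	\kappa_1(a)=\sum_{j\ge1}h_j(a)\,\delta_j+\Big(1-\sum_{j\ge1}h_j(a)\Big)\delta_\infty
	\]
	on $\overline\N$. It has at most two atoms, and every Dirac measure is a value of $\kappa_1$. For $g\in C(\overline\N)$, the function
	\[
	a\mapsto\int g\,d\kappa_1(a)=g(\infty)+\sum_{j\ge1}h_j(a)\big(g(j)-g(\infty)\big)
	\]
	is continuous, since the series converges uniformly. Define $\kappa_2$ on $A_2$ in the same way. With $u_1,u_2$ from Example~\ref{E3}, set
	\[
	\theta_\nu(x)=-\int u_\nu\,d\big(\kappa_1(x^1)\otimes\kappa_2(x^2)\big),\quad\nu=1,2,
	\]
	and give zero losses to the other players. These losses satisfy the hypotheses of item 1. Suppose that players 1 and 2 use $\beta_1$ and $\beta_2$ in a mixed equilibrium. Every pure deviation of Example~\ref{E3} is available to them, so $(\int\kappa_1\,d\beta_1,\int\kappa_2\,d\beta_2)$ is a mixed equilibrium of that example. This is impossible.
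\end{proof}

\begin{thebibliography}{99}

\bibitem{AD}
K.~J. Arrow and G.~Debreu.
\newblock Existence of an equilibrium for a competitive economy.
\newblock {\em Econometrica}, 22(3):265--290, 1954.

\bibitem{Aussel-Dutta}
D.~Aussel and J.~Dutta.
\newblock Generalized Nash equilibrium problem, variational inequality and quasiconvexity.
\newblock {\em Oper. Res. Lett.}, 36(4):461--464, 2008.

\bibitem{BD}
J.~S. Banks and J.~Duggan.
\newblock Existence of Nash equilibria on convex sets.
\newblock Wallis Working Paper 20, University of Rochester, 2001.

\bibitem{BV}
J.~M. Borwein and J.~D. Vanderwerff.
\newblock Epigraphical and uniform convergence of convex functions.
\newblock {\em Trans. Amer. Math. Soc.}, 348:1617--1631, 1996.

\bibitem{BCC}
O.~Bueno, C.~Calder\'on, and J.~Cotrina.
\newblock A note on coupled constraint Nash games.
\newblock arXiv:2201.04262, 2022.

\bibitem{CC}
C.~Calder\'on and J.~Cotrina.
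\newblock The generalized Nash game proposed by Rosen.
\newblock arXiv:2307.03532, 2023.

\bibitem{CG}
M.~Castellani and M.~Giuli.
\newblock A continuity result for the adjusted normal cone operator.
\newblock {\em J. Optim. Theory Appl.}, 200:858--873, 2024.

\bibitem{Debreu}
G.~Debreu.
\newblock A social equilibrium existence theorem.
\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 38:886--893, 1952.

\bibitem{DS}
N.~Dunford and J.~T. Schwartz.
\newblock {\em Linear Operators. Part I: General Theory}.
\newblock Interscience, New York, 1958.

\bibitem{Fan52}
K.~Fan.
\newblock Fixed-point and minimax theorems in locally convex topological linear spaces.
\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 38:121--126, 1952.

\bibitem{Fan72}
K.~Fan.
\newblock A minimax inequality and applications.
\newblock In O.~Shisha, editor, {\em Inequalities III}, pages 103--113. Academic Press, New York, 1972.

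\bibitem{Floret}
K.~Floret.
\newblock {\em Weakly Compact Sets}.
\newblock Lecture Notes in Mathematics 801. Springer, Berlin, 1980.

\bibitem{GKU}
A.~Ghosh, M.~A. Khan, and M.~Uyanik.
\newblock On continuity of separately convex preferences and correspondences.
\newblock arXiv:2310.00531, version of December 2026.

\bibitem{Glicksberg}
I.~L. Glicksberg.
\newblock A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points.
\newblock {\em Proc. Amer. Math. Soc.}, 3:170--174, 1952.

\bibitem{GRTZ}
A.~G\"opfert, H.~Riahi, C.~Tammer, and C.~Z\u{a}linescu.
\newblock {\em Variational Methods in Partially Ordered Spaces}.
\newblock Springer, New York, 2003.

\bibitem{Hellman}
Z.~Hellman.
\newblock A game with no Bayesian approximate equilibria.
\newblock {\em J. Econom. Theory}, 153:138--151, 2014.

\bibitem{MT}
A.~McLennan and R.~Tourky.
\newblock Simple complexity from imitation games.
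\newblock {\em Games Econom. Behav.}, 68:683--688, 2010.

\bibitem{MS}
J.~Morgan and V.~Scalzo.
\newblock Pseudocontinuous functions and existence of Nash equilibria.
\newblock {\em J. Math. Econom.}, 43(2):174--183, 2007.

\bibitem{NI}
H.~Nikaido and K.~Isoda.
\newblock Note on non-cooperative convex games.
\newblock {\em Pacific J. Math.}, 5:807--815, 1955.

\bibitem{Reny}
P.~J. Reny.
\newblock On the existence of pure and mixed strategy Nash equilibria in discontinuous games.
\newblock {\em Econometrica}, 67(5):1029--1056, 1999.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, Princeton, 1970.

\bibitem{Rosen}
J.~B. Rosen.
\newblock Existence and uniqueness of equilibrium points for concave $n$-person games.
\newblock {\em Econometrica}, 33(3):520--534, 1965.

\bibitem{ST}
R.~S. Simon and G.~Tomkowicz.
\newblock A measure theoretic paradox from a continuous colouring rule.
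\newblock arXiv:2203.11158, 2022.

\bibitem{Sion}
M.~Sion.
\newblock On general minimax theorems.
\newblock {\em Pacific J. Math.}, 8:171--176, 1958.

\bibitem{UK}
M.~Uyanik and M.~A. Khan.
\newblock On separate continuity and separate convexity: a synthetic treatment for functions and sets.
\newblock {\em Bull. Aust. Math. Soc.}, 109:541--551, 2024.

\end{thebibliography}
\end{document}
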